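# A Short Convergence Proof for the Iterative Separation of Disjunctive Cuts in Convex MINLP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kılınç, Linderoth and Luedtke separate disjunctive cuts for convex mixed integer nonlinear programs by solving a sequence of linearized problems. Their main theorem says that, if the linear constraints define a compact set and at least one side of the disjunction is feasible, the optimal values of these problems converge to that of the nonlinear separation problem of Stubbs and Mehrotra. We prove this theorem under the same hypotheses by passing to the limit in one chain of inequalities along one convergent subsequence. The argument needs no case analysis of the sequence of weights, no bound on gradients, and no earlier convergence theorem.

## 1 Introduction

This note concerns cutting planes for the convex mixed integer nonlinear program

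$$\min\{c^Tx \mid g(x)\le 0,\ x\in X,\ x_I\in\mathbb Z^{|I|}\}. \tag{MINLP}$$

Here $X=\{x\in\mathbb R^n\mid Ax\le b\}$, and the components of $g:\mathbb R^n\to\mathbb R^m$ are convex and differentiable. We write $\nabla g(x)^T$ for the Jacobian and read vector inequalities componentwise.

Stubbs and Mehrotra [11] carried the disjunctive cuts of Balas [1] over to (MINLP), computing each cut from a nondifferentiable convex program. Zhu and Kuno [13] use a single linear approximation instead, which can miss violated cuts, and Bonami [2] chooses the approximation by solving an auxiliary nonlinear program. Kılınç, Linderoth and Luedtke [6, 7] refine the approximation repeatedly and prove that no strength is lost in the limit [6, Theorem 2]. Lodi, Tanneau and Vielma [8] compare these approaches.

The proof in [6] writes the iterate as a convex combination $\lambda^ty^t+\mu^tz^t$ and aims to show that $y^t$ and $z^t$ become feasible for the two sides of the disjunction. It distinguishes three cases according to the behavior of the weights. In each it follows Kelley [5]: given a bound on the gradients, a persistent violation would keep the iterates apart, contrary to compactness. Our comparison is with this proof; we have not examined the one in the journal version [7]. One could also try to reduce the result to Kelley's theorem, as Serrano, Schwarz and Gleixner [10] do for the supporting hyperplane method. That would leave the convergence argument inside the citation, with hypotheses to check where the weights vanish.

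Our proof rests on two observations. First, the nonlinear separation problem asks only for $\lambda g(y)\le0$ and $\mu g(z)\le0$. These conditions are continuous in all the variables, even at zero weight, so keeping the weights in the inequalities removes the cases. Second, the gradient term of a cut is at most a difference of two values of $g$, so continuity of $g$ is enough to pass to the limit.

The tools are classical. Taking limits in cuts along a subsequence belongs to the general theory of cutting-plane methods; see Topkis [12], Eaves and Zangwill [4], and the textbook [9]. Bounding a gradient term by function values is the usual way to show that subgradients are locally bounded. The theorem and the algorithm are those of [6], and our contribution is only the shorter argument.

We state the nonlinear separation problem in §2 and give the algorithm and the proof in §3. In §4 we discuss starting and stopping the algorithm, and §5 concludes.

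## 2 The Nonlinear Separation Problem

Fix $i\in I$ and $k\in\mathbb Z$, and let

$$R^-=\{x\in X\mid g(x)\le0,\ x_i\le k\},\qquad R^+=\{x\in X\mid g(x)\le0,\ x_i\ge k+1\}.$$

As in [6], we assume throughout that $X$ is compact and that $R^-\cup R^+\ne\emptyset$. Let $\bar x$ be the point to be separated from $\mathcal R=\operatorname{conv}(R^-\cup R^+)$, and put $d(x)=\|x-\bar x\|$ for an arbitrary norm.

All the separation problems below share the linear constraints

$$P=\left\{(x,\tilde y,\tilde z,\lambda,\mu)\ \middle|\ \begin{array}{lll} x=\tilde y+\tilde z, & \lambda+\mu=1, &\\ A\tilde y\le\lambda b, & \tilde y_i\le\lambda k, & \lambda\ge0,\\ A\tilde z\le\mu b, & \tilde z_i\ge\mu(k+1), & \mu\ge0\end{array}\right\}.$$

At every point of $P$ we can write

$$\tilde y=\lambda y,\qquad \tilde z=\mu z,\qquad\text{with } y,z\in X. \tag{1}$$

Indeed, if $\lambda>0$, take $y=\tilde y/\lambda$. If $\lambda=0$, then $A\tilde y\le0$ forces $\tilde y=0$ because $X$ is nonempty and bounded, and any $y\in X$ will do. The same applies to $\tilde z$. In particular, $P$ is a polytope.

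The perspective of $g$ is $\tilde g(\tilde y,\lambda)=\lambda g(\tilde y/\lambda)$ for $\lambda>0$, with the value $0$ for $\lambda=0$. Thus

$$\tilde g(\lambda y,\lambda)=\lambda g(y)\qquad\text{for all }\lambda\ge0. \tag{2}$$

The separation problem of Stubbs and Mehrotra is to minimize $d(x)$ over

$$\mathcal M=\{(x,\tilde y,\tilde z,\lambda,\mu)\in P\mid \tilde g(\tilde y,\lambda)\le0,\ \tilde g(\tilde z,\mu)\le0\}.$$

We denote its optimal value by $d^*$.

By (1) and (2), the constraints of $\mathcal M$ say that $x$ is a convex combination $\lambda y+\mu z$ in which $y\in R^-$ unless $\lambda=0$, and $z\in R^+$ unless $\mu=0$. Since $R^-$ and $R^+$ are convex, $\mathcal M$ projects onto the nonempty compact set $\mathcal R$, as is known from [3, 11]. So $d^*$ is the distance from $\bar x$ to $\mathcal R$.

## 3 Convergence of Iterative Cut Generation

The algorithm of [6] replaces the nonlinear constraints of $\mathcal M$ by linearizations at earlier iterates. Let $\mathcal M^t$ be the set of points of $P$ that satisfy

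$$\begin{aligned}\lambda g(y^s)+\nabla g(y^s)^T(\tilde y-\lambda y^s)&\le0,\\ \mu g(z^s)+\nabla g(z^s)^T(\tilde z-\mu z^s)&\le0\end{aligned}\qquad(1\le s<t). \tag{3}$$

**Algorithm 1** ([6]). Take any $y^0,z^0\in X$. For $t=1,2,\dots$:

1. Choose a minimizer $(x^t,\tilde y^t,\tilde z^t,\lambda^t,\mu^t)$ of $d(x)$ over $\mathcal M^t$, and put $d_t=d(x^t)$.
2. Put $y^t=\tilde y^t/\lambda^t$ if $\lambda^t>0$, and $y^t=y^{t-1}$ otherwise. Define $z^t$ from $\tilde z^t$ and $\mu^t$ in the same way.

For the 1-norm and the $\infty$-norm, step 1 is a linear program. To see that it has a solution, recall the tangent inequality for convex functions,

$$g(v)+\nabla g(v)^T(w-v)\le g(w). \tag{4}$$

After the substitution (1), it bounds the left sides of (3) by $\lambda g(y)$ and $\mu g(z)$. Hence, by (2),

$$\mathcal M\subseteq\mathcal M^{t+1}\subseteq\mathcal M^t, \tag{5}$$

and each $\mathcal M^t$ is a nonempty polytope. Step 2 selects a representation of the form (1), so $y^t,z^t\in X$, $\tilde y^t=\lambda^ty^t$ and $\tilde z^t=\mu^tz^t$ for every $t\ge1$.

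We now prove Theorem 2 of [6], where $d_t$ and $d^*$ are written $d_{MDP(t)}(\bar x)$ and $d_{\tilde{\mathcal M}_i^k}(\bar x)$.

**Theorem 1.** *Let the components of $g$ be convex and differentiable, let $X$ be compact, and let $R^-\cup R^+\neq\emptyset$. For every norm, every $\bar x$, and every choice of minimizers in Algorithm 1,*

$$\lim_{t\to\infty}d_t=d^*.$$

*Proof.* By (5), the sequence $d_t$ is nondecreasing and $\lim d_t\le d^*$.

Since $X^2\times[0,1]^2$ is compact, $(y^t,z^t,\lambda^t,\mu^t)$ converges along a subsequence to some $(y,z,\lambda,\mu)$. Along this subsequence the minimizers of step 1 converge to $p=(x,\lambda y,\mu z,\lambda,\mu)$, where $x=\lambda y+\mu z$. As $P$ is closed, $p\in P$.

For $1\le s<t$ we have

$$\lambda^t g(y^s)\ \le\ \lambda^t\,\nabla g(y^s)^T(y^s-y^t)\ \le\ \lambda^t\big[g(2y^s-y^t)-g(y^s)\big]. \tag{6}$$

The first inequality is (3), and the second is (4) with $v=y^s$ and $w=2y^s-y^t$. Let $s<t$ both tend to infinity along the subsequence. Then $y^s$ and $2y^s-y^t$ both tend to $y$, so (6) and the continuity of $g$ give $\lambda g(y)\le0$. In the same way, $\mu g(z)\le0$.

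By (2), $p\in\mathcal M$. Therefore $d^*\le d(x)=\lim d_t$. ∎

The subsequence can be taken inside any given one, so the proof also shows that every cluster point of $\{x^t\}$ is a point of $\mathcal R$ nearest to $\bar x$.

The consequences for cuts noted in [6] follow as well. If $\bar x\notin\mathcal R$, then $d_t>0$ after finitely many iterations. Separating the open ball of radius $d_t$ about $\bar x$ from the projection of $\mathcal M^t$ gives an inequality

$$(\alpha^t)^T(x-\bar x)\ge d_t,\qquad\|\alpha^t\|_*=1,$$

where $\|\cdot\|_*$ is the dual norm. It is valid for $\mathcal R$, and $\bar x$ violates it by $d_t$. At a point $x^*\in\mathcal R$ nearest to $\bar x$, its slack is at most $\|x^*-\bar x\|-d_t=d^*-d_t\to0$. In this sense the cuts support $\mathcal R$ in the limit.

## 4 Algorithmic Details

The proof of Theorem 1 does not depend on this section.

**Starting.** The points $y^0,z^0$ are left unspecified in [6]. Any convention works, including adding no linearization on a side until its weight is first positive. The reason is that (6) is needed only for large $s$, and is not needed at all if $\lambda^t=0$ for every $t$. Additional linearizations may also be included from the start, since they preserve (5) and (6).

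**Stopping.** Theorem 1 describes an infinite run. One may stop as soon as

$$\lambda^tg(y^t)\le0\quad\text{and}\quad\mu^tg(z^t)\le0,$$

because the current minimizer then lies in $\mathcal M$ and $d_t=d^*$. This covers the test $y^t\in R^-$, $z^t\in R^+$ given in the text of [6].

The pseudocode there tests only the sum, $\lambda^tg(y^t)+\mu^tg(z^t)\le0$, which can stop too early. Take $X=[0,1]$, $k=0$, $g(x)=x^2-\tfrac12$ and $d(x)=|x-\tfrac12|$. The first iteration gives $y^1=0$, $z^1=1$ and $\lambda^1=\mu^1=\tfrac12$. The sum is zero and $d_1=0$, although $\mathcal R=\{0\}$ and $d^*=\tfrac12$. The two terms should therefore be tested separately.

**The iterates.** The proof in [6] asserts convergence of the whole sequence $\{x^t\}$. This is not part of the theorem, and it can fail when minimizers are not unique. Take the $\infty$-norm and an instance with $d^*>0$. Append a variable $x_{n+1}\in[-1,1]$ that occurs in no other constraint, with $\bar x_{n+1}=0$. Step 1 may then choose $x^t_{n+1}=(-1)^t\min\{d_t,1\}$, which has no limit.

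**Nonsmooth constraints.** Finite convex functions on $\mathbb R^n$ are continuous, and their subgradients satisfy (4). The same proof thus applies without differentiability, with arbitrary subgradients fixed when each linearization is created.

## 5 Conclusion

For compact $X$ and a feasible disjunction, the convergence theorem of Kılınç, Linderoth and Luedtke follows from the tangent inequality and the Bolzano–Weierstrass theorem. Because the weights stay inside (6), the same limit handles positive weights, vanishing weights, and an empty side of the disjunction.
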